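\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Transfer Learning under Covariate Shift without Overlap:\\
Two-Component Additive Regression and Effective Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under covariate shift, a function that is merely H\"older continuous can only be learned near the training data. An additive function can be predicted far from them, and measures of transferability based on local mass do not see this. We study sums of two bounded H\"older functions of two blocks of covariates, with known exponents at most one and Gaussian noise. For every source and every target distribution, we show that the minimax risk equals the target integral of a \emph{H\"older resistance}, up to a factor $(\log N)^3(\log\log N)^2$ in the total sample size $N$. A factor $(\log N)^2$ cannot be avoided. The upper bound is attained by a linear estimator built from the law of the training covariates or, for the conditional risk, from the observed covariates alone. When the source has an everywhere positive density that varies by a bounded factor over unit distances, we find the exact source-only minimax exponent of each given pair. It is governed by a \emph{resistance exponent}, which is the density ratio exponent with the inverse source density replaced by an effective resistance. This exponent can be positive when no density ratio exponent exists. With three components, the integral formula fails by a polynomial factor.
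\end{abstract}

\section{Introduction}

In transfer learning, a predictor is trained mostly on data from a source distribution $P$ and is then used on a target distribution $Q$. Under \emph{covariate shift} \cite{Shi}, the two populations share a regression function and differ in the law of the covariates. The central question is which feature of the pair $(P,Q)$ decides how well one can predict on the target.

For H\"older classes, several answers are available: the transfer exponent \cite{KM}, the similarity measure of \cite{PMW}, and the local rates of \cite{SZ}. To treat heavy tails, Zamolodtchikov and Hang \cite{ZH} introduced the density ratio exponent, a number $\gamma$ with $\int q/p^\gamma<\infty$. Under mass assumptions, their local nearest neighbour estimator converges with exponent $\gamma\wedge 2\beta/(2\beta+d)$. Zamolodtchikov \cite{Z} proved matching lower bounds over classes of pairs and sharpened the two-sample rates. All these notions ask how much source mass lies \emph{near} a target point. They become uninformative when the target combines familiar values of the covariates in unfamiliar ways, for instance when two heavy-tailed variables move together in the source and independently in the target.

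Prediction is then only possible under a structural assumption, and the classical one is additivity; see \cite{Sto}, and \cite{FGL} for dependent designs. If $f(u,v)=f_1(u)+f_2(v)$, then
\begin{equation}\label{eq.chain}
f(u,v)=f(u,v')-f(u',v')+f(u',v),
\end{equation}
so three distant observations carry information about $f(u,v)$. Longer alternating chains, familiar in approximation theory \cite{DS}, do so too. Dong and Ma \cite{DM} bound the ratio of target to source error of additive functions for discrete or Gaussian covariates with comparable marginals. Simchowitz et al.\ \cite{SAAK} bound the target risk of empirical risk minimisers in additive classes. Neither work determines the minimax risk of a given pair. The closest result is that of Chen, Xi and Yu \cite{CXY}: for a matrix with unconstrained row and column effects, the minimax error at one entry is an effective resistance in the graph of observed entries. See also \cite{JW,HOS}.

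Smoothness changes that problem in two ways. Chains may now jump between nearby covariate values, at the price of a bias. Moreover, the risk is no longer automatically the average of the pointwise risks, as it is in an unconstrained Gaussian linear model. The hardest functions for different target points are not localised, and their sum is far from H\"older. For fixed designs and finitely supported targets, the semidefinite programme of Juditsky and Nemirovski \cite{JN} yields a nearly minimax estimator, but it depends on the target and does not relate the risk to any pointwise quantity. We obtain such a relation for two components with H\"older exponents at most one and Gaussian noise. Our contributions are the following.

$(i)$ We introduce the \emph{H\"older resistance} and prove that its target integral is the minimax risk up to a factor $(\log N)^3(\log\log N)^2$. This holds for every pair $(P,Q)$, with or without target labels, and for every fixed design. There is no assumption on densities, supports or tails. One \emph{flow estimator}, which depends only on the training design, attains the upper bound for all targets.

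$(ii)$ For everywhere positive source densities that satisfy the mass assumptions of \cite{ZH}, we compute the H\"older resistance up to constants. We deduce the exact source-only minimax exponent of each pair, in terms of a \emph{resistance exponent}. The estimator that attains it uses $P$.

$(iii)$ We show that the factor in $(i)$ cannot be reduced below $(\log N)^2$, and that with three components the same formula can be wrong by a factor $\sqrt{N/\log N}$.\\

\noindent\textbf{Paper organization.} Section \ref{sec.prelim} defines the model, the two resistances and the estimator. Section \ref{sec.results} contains the theorems, Section \ref{sec.outline} explains the lower bound, and Section \ref{sec.conclusion} lists what remains open. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec.prelim}

\noindent\textbf{Notations.} Points of $\R^d=\R^{d_1}\times\R^{d_2}$ are written $x=(u,v)$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The marginals of a measure $\mu$ or a density $p$ on the two blocks are $\mu_1,\mu_2$ and $p_1,p_2$. A \emph{unit cube} is an integer translate of $[0,1)^{d_j}$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The dependence of the constants is given in each statement.\\

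\noindent\textbf{Additive regression model under covariate shift.} Fix $\beta_1,\beta_2\in(0,1]$ and put $r_j:=2\beta_j/(2\beta_j+d_j)$. Let $\mathcal H_j$ be the set of $h\colon\R^{d_j}\to[-1,1]$ with $|h(z)-h(z')|\le\|z-z'\|^{\beta_j}$ for all $z,z'$, and let
\[
\F:=\{(u,v)\mapsto f_1(u)+f_2(v):\ f_1\in\mathcal H_1,\ f_2\in\mathcal H_2\}.
\]
For an unknown $f\in\F$, we observe $(X_i,Y_i)$, $1\le i\le N$, where $Y_i=f(X_i)+\varepsilon_i$. The $X_i$ are independent with arbitrary laws, and the $\varepsilon_i$ are i.i.d.\ standard Gaussian and independent of them. The \emph{design intensity} is $\mu:=\sum_i\mathbb P\{X_i\in\cdot\}$, a measure of mass $N$. For a target distribution $Q$, the minimax risk is
\[
\Risk:=\inf_{\hat f}\sup_{f\in\F}\E\int(\hat f-f)^2\,dQ .
\]
The infimum is over all jointly measurable estimators, which may depend on $Q$ and on the laws of the $X_i$. Two cases matter most.
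\begin{itemize}
\item \emph{Random design.} There are $n$ covariates from $P$ and $m\ge0$ from $Q$. Then $N=n+m$ and $\mu=nP+mQ$, and we write $\Risk_{n,m}(P,Q)$ for $\Risk$.
\item \emph{Fixed design.} The $X_i$ are deterministic and $\mu=\sum_i\delta_{X_i}$. This is the problem obtained by conditioning on covariates whose law is unknown.
\end{itemize}
If all distributions are carried by $\R^{d_1}\times\{0\}$, the class lies between $\mathcal H_1$ and $2\mathcal H_1$. The unstructured model of \cite{ZH} is thus a special case, up to the radius of the class.\\

\noindent\textbf{H\"older resistance.} Think of $f_1$ and $-f_2$ as a potential on the disjoint union of the two blocks, and of an observation at $(u,v)$ as a unit conductance joining $u$ to $v$. Then $f(u,v)$ is a voltage and $\int f^2d\mu$ is an energy.

\begin{definition}
The H\"older resistance at $x$ is $\omega_\mu(x)^2$, where
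\[
\omega_\mu(x):=\sup\Big\{f(x):\ f\in\F,\ \int f^2\,d\mu\le1\Big\}.
\]
\end{definition}

Without the constraints $f_j\in\mathcal H_j$, this is Dirichlet's formula for the effective resistance between $u$ and $v$. It is also the modulus of continuity, in the sense of \cite{Don}, of the functional $f\mapsto f(x)$. Constant functions and the bound $|f|\le2$ give $N^{-1/2}\le\omega_\mu\le2$.\\

\noindent\textbf{Resistance exponent.} Call a finite measure \emph{$A$-regular} if it has a density $p>0$ on $\R^d$ with
\begin{equation}\label{eq.reg}
p(x)\le A\,p(x')\quad\text{whenever }\|x-x'\|_\infty\le1.
\end{equation}
For positive densities, regularity is equivalent to the minimal and maximal mass properties of \cite{ZH}, which state that $P\{B(x,t)\}\asymp p(x)t^d$ for all $x$ and all $t$ below a fixed radius. One direction is immediate, and the other follows by iterating the inclusion $B(x,t)\subseteq B(x',2t)$, valid for $\|x-x'\|\le t$.

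Consider the bipartite network whose vertices are the unit cubes $I\subset\R^{d_1}$ and $J\subset\R^{d_2}$, with conductance $\mu(I\times J)$ between $I$ and $J$. For $x\in I\times J$, let
\[
\Res_\mu(x):=\sup\Big\{(\psi(I)-\psi(J))^2:\ \sum_{I',J'}\mu(I'\times J')(\psi(I')-\psi(J'))^2\le1\Big\}
\]
be the effective resistance between $I$ and $J$. Taking for $\psi$ a multiple of the indicator of a vertex, or keeping one term of the sum, we find
\begin{equation}\label{eq.resbounds}
\frac1{\mu_1(I)}\vee\frac1{\mu_2(J)}\le\Res_\mu(x)\le\frac1{\mu(I\times J)}.
\end{equation}

\begin{definition}
The resistance exponent of a regular source $P$ and a target $Q$ is
\[
\gamma_{\rm res}:=\sup\Big\{\gamma\ge0:\ \int\Res_P(x)^\gamma\,dQ(x)<\infty\Big\}.
\]
\end{definition}

By \eqref{eq.resbounds}, $\Res_P\le A/p$. Hence $\gamma_{\rm res}$ is at least every density ratio exponent of $(P,Q)$. The next two examples are verified in Appendix \ref{app.examples}.

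\begin{example}[Independent source]\label{ex.indep}
If $P$ is regular and $p(u,v)=p_1(u)p_2(v)$, then $\Res_P(u,v)\asymp1/p_1(u)+1/p_2(v)$. Thus $\gamma_{\rm res}$ is the smaller of the critical density ratio exponents of the two pairs of marginals.
\end{example}

\begin{example}[Heavy tails that move together]\label{ex.diag}
Let $d_1=d_2=1$, $a,b>0$, and
\[
p(u,v)\propto(1+|u|)^{-a-1}e^{-|u-v|},\qquad q(u,v)\propto(1+|u|)^{-b-1}(1+|v|)^{-b-1}.
\]
Then $\int q/p^\gamma=\infty$ for every $\gamma>0$, while $\gamma_{\rm res}=b/(a+2)$. Both pairs of marginals have critical density ratio exponent $b/(a+1)$.
\end{example}

\noindent\textbf{Flow estimator.} For $w\in L^2(\mu)$, define
\begin{equation}\label{eq.criterion}
\Phi_x(w):=\sup_{f\in\F}\Big|f(x)-\int wf\,d\mu\Big|+\|w\|_{L^2(\mu)}.
\end{equation}
Partition $\R^d$ into congruent cubes, small enough that every $f\in\F$ varies by at most $N^{-1/2}$ on each. On the cube with centre $x'$, let $w_x$ be a fixed minimiser of $\Phi_{x'}$, which exists by Lemma \ref{lem.dual}. The flow estimator is
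\[
\hat f(x):=\sum_{i=1}^Nw_x(X_i)Y_i.
\]
This is the optimal recovery construction of \cite{Don}. For a fixed design, \eqref{eq.criterion} is a finite convex programme in the weights. Equal weights on the points closest to $x$ give a local nearest neighbour rule, and the weights $1,-1,1$ give \eqref{eq.chain}. The programme chooses the best combination of all such averages and chains. For one block, a similar criterion appears in \cite{AL}.

\section{Theoretical Results}\label{sec.results}

\noindent\textbf{Arbitrary source and target.}

\begin{theorem}\label{th.main}
Let $N\ge3$, and let the laws of the $X_i$ and the target $Q$ be arbitrary.
\begin{enumerate}
\item[$(i)$] The flow estimator satisfies $\E(\hat f(x)-f(x))^2\le45\,\omega_\mu(x)^2$ for all $f\in\F$ and $x\in\R^d$.
\item[$(ii)$] There is $c>0$, depending only on $d_1,d_2,\beta_1,\beta_2$, such that
\[
\frac{c}{(\log N)^3(\log\log N)^2}\int\omega_\mu^2\,dQ\ \le\ \Risk\ \le\ 45\int\omega_\mu^2\,dQ.
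\]
\end{enumerate}
\end{theorem}

The substance of the theorem is the lower bound, which holds for each individual pair and each sample size. In particular, the transferability of $(P,Q)$ is described, up to logarithms, by the single integral $\int\omega_{nP+mQ}^2\,dQ$.

For a fixed design, the flow estimator needs only the data and the exponents $\beta_j$. It is nevertheless nearly minimax for every target, including targets whose support is far from all observations. So exact knowledge of $Q$, and a fortiori any amount of unlabelled target data, improves the worst-case risk by at most a polylogarithmic factor. The same holds for random design with $m=0$ and known $P$.\\

\noindent\textbf{Regular sources.}

\begin{theorem}\label{th.regular}
Let $P$ be $A$-regular and let $n\ge1$.
\begin{enumerate}
\item[$(i)$] Let $\mu=nP+mQ$, where either $m=0$ or $Q$ is also $A$-regular, and let $\lambda_1,\lambda_2$ be the marginal densities of $\mu$. For all $x=(u,v)$, with constants depending only on $A,d_1,d_2,\beta_1,\beta_2$,
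\[
\omega_\mu(x)^2\asymp1\wedge\big[\Res_\mu(x)+\lambda_1(u)^{-r_1}+\lambda_2(v)^{-r_2}\big].
\]
\item[$(ii)$] Let $Q$ be arbitrary. If $\gamma\ge0$ and $\int\Res_P^\gamma\,dQ<\infty$, then $\Risk_{n,0}(P,Q)=O(n^{-(\gamma\wedge r_1\wedge r_2)})$. Moreover,
\[
\sup\{s\ge0:\ \Risk_{n,0}(P,Q)=O(n^{-s})\}=\gamma_{\rm res}\wedge r_1\wedge r_2.
\]
\end{enumerate}
\end{theorem}

The last two terms in $(i)$ are the costs of learning the local shape of each component, and they involve only the marginals. The first is the cost of aligning the level of $f_1$ near $u$ with that of $f_2$ near $v$. It depends on the whole joint distribution. Part $(ii)$ has the same form as the rate of \cite{ZH}, with $\Res_P$ in place of $1/p$ and the block dimensions in place of $d$.

\begin{example}[Rates for heavy tails that move together]
In Example \ref{ex.diag}, the region $\{|u-v|>2\log n\}$ contains no source point with high probability, and its target mass decays only as a power of $\log n$. Yet the minimax risk decays polynomially, with exponent
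\[
\frac b{a+2}\wedge\frac{2\beta_1}{2\beta_1+1}\wedge\frac{2\beta_2}{2\beta_2+1}.
\]
Information travels along the diagonal. Reaching distance $T$ takes about $T$ links, each of resistance up to about $T^{a+1}/n$, and this turns the marginal exponent $b/(a+1)$ into $b/(a+2)$.
\end{example}

\noindent\textbf{Limits of the formula.} In part $(ii)$ below, $\F$ is replaced by the class of sums $f_1(u_1)+f_2(u_2)+f_3(u_3)$ of three univariate functions with the same constraints. The definitions of $\Risk$ and $\omega_\mu$ are otherwise unchanged.

\begin{theorem}\label{th.limits}
There are absolute constants $c,C>0$ such that the following holds for all H\"older exponents in $(0,1]$ and all large $n$.
\begin{enumerate}
\item[$(i)$] With two univariate components, there are finitely supported $P,Q$, depending on $n$, with
\[
\int\omega_{nP}^2\,dQ\ge c\qquad\text{and}\qquad\Risk_{n,0}(P,Q)\le C(\log n)^{-2}.
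\]
\item[$(ii)$] With three univariate components, there are finitely supported $P,Q$, depending on $n$, with
\[
\int\omega_{nP}^2\,dQ\ge1/4\qquad\text{and}\qquad\Risk_{n,0}(P,Q)\le C\sqrt{\log n/n}.
\]
\end{enumerate}
\end{theorem}

So the factor in Theorem \ref{th.main} is within $\log N(\log\log N)^2$ of the best possible. Part $(ii)$ shows that the theorem does not follow from convexity or additivity alone.

\section{Outline of the proof}\label{sec.outline}

We describe the lower bound of Theorem \ref{th.main}. Write $f(u,v)=g(u)-g(v)$, where the potential $g$ is Lipschitz on the disjoint union of the blocks. A target point is then a pair of points of this space, and $\omega_\mu$ is a distance between them. Each pair has a \emph{witness}: a Lipschitz potential of energy at most one that separates it by about $\omega_\mu$. Assouad's method requires potentials that can be switched on and off independently. Witnesses cannot, because they may all overlap.

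We first sort the endpoints of the target pairs into a binary tree. To split a set, we take a witness of its diameter and cut at a level that few points are close to, discarding those points. Indyk \cite{Ind} uses cuts of this kind for nearest neighbour search in $\ell_\infty$, and level sets of electrical potentials are used for clustering in \cite{AALG}. We choose the level by the region growing argument of Seymour \cite{Sey}. The discarded weight then telescopes over the whole tree, and every remaining pair is separated with a margin of order at least $\omega_\mu/(\log N\log\log N)$.

Each split has a light side, carrying at most half of the weight. Light sides whose weights lie in the same dyadic range are disjoint, and there are $O(\log N)$ ranges. If a range contains $k$ light sides, then at most $2k$ cuts of the tree suffice to separate them from each other and from their siblings, however deep the tree is. Minima of the corresponding truncated witnesses give $k$ Lipschitz functions with disjoint supports.

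It remains to control their energy, and here we use that there are two components. An observation joins two points, so it meets at most two of the supports. As for isolating cuts \cite{DJPSY}, the total energy of the $k$ functions is therefore at most twice that of the cuts used. Most of them have energy at most one, and Assouad's method applies to the best dyadic range. The squared margin costs $(\log N\log\log N)^2$ and the choice of the range costs $\log N$.

\section{Conclusion}\label{sec.conclusion}

For two additive components of H\"older smoothness at most one, transfer is governed by how well the training design connects the two coordinates of a target point. The H\"older resistance measures this for every design, and for regular sources it leads to an exact exponent.

Three questions are left open. The first is the exact power of the logarithm in Theorem \ref{th.main}. The second concerns exponents $\beta_j$ that are unknown or larger than one; for the latter, minima and truncations no longer preserve the class. The third concerns unknown $P$. The estimator built from the observed covariates is nearly minimax conditionally on them, but we do not claim that it attains the rates of Theorem \ref{th.regular}.

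\appendix

\section{Preliminary Results}

Let $\Z$ be the disjoint union of $\R^{d_1}$ and $\R^{d_2}$. Define a metric by $\rho(z,z'):=2\wedge\|z-z'\|^{\beta_j}$ if both points are in block $j$, and $\rho(z,z'):=2$ otherwise. From now on, \emph{Lipschitz} means $1$-Lipschitz for $\rho$. We view $\R^d$ as a subset of $\Z\times\Z$ and set, for $g\colon\Z\to\R$,
\[
\nabla g(z,z'):=g(z)-g(z'),\qquad\En(g):=\int(\nabla g)^2\,d\mu.
\]
A Lipschitz function has oscillation at most $2$, so it takes values in $[-1,1]$ after a shift. Hence $\F=\{\nabla g|_{\R^d}:g\text{ Lipschitz}\}$. Call $g$ \emph{admissible} if it is Lipschitz and $\En(g)\le1$. The function
\[
\omega(z,z'):=\sup\{\nabla g(z,z'):g\text{ admissible}\}
\]
is a pseudometric on $\Z$ that agrees with $\omega_\mu$ on $\R^d$.

\subsection{Technical results}

\begin{lemma}\label{lem.dual}
For every $x\in\R^d$, $\min_{w\in L^2(\mu)}\Phi_x(w)=\omega(x)$.
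\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\Phi_x(w)\ge\omega(x)$. Conversely, let $|\cdot|_\F$ be the gauge of the symmetric convex set $\F$ on its linear span $L$. By homogeneity, $f(x)\le\omega(x)\max\{|f|_\F,\|f\|_{L^2(\mu)}\}$ for $f\in L$. By the Hahn--Banach and Riesz theorems, the functional $(f,f)\mapsto f(x)$ extends to $L\times L^2(\mu)$ in the form $(f,h)\mapsto\Lambda(f)+\int wh\,d\mu$, dominated by $\omega(x)\max\{|f|_\F,\|h\|_{L^2(\mu)}\}$. Maximising separately over $f\in\F$ and $\|h\|_{L^2(\mu)}\le1$ gives $\sup_\F|\Lambda|+\|w\|_{L^2(\mu)}\le\omega(x)$. Finally, $\Lambda(f)=f(x)-\int wf\,d\mu$.
\end{proof}

A \emph{system} is a finite family $\B$ of non-negative admissible functions such that the sets $\{b>0\}$, $b\in\B$, are pairwise disjoint. Write $\nabla\B:=\max_{b\in\B}|\nabla b|$. The next lemma is a form of Assouad's method.

\begin{lemma}\label{lem.assouad}
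For every system $\B$, $\Risk\ge\frac18\int(\nabla\B)^2\,dQ$.
\end{lemma}

\begin{proof}
For $\theta\in\{0,1\}^\B$, the function $g_\theta:=\sum_b\theta_bb=\max_b\theta_bb$ is Lipschitz, so $f_\theta:=\nabla g_\theta\in\F$. Suppose that $\theta$ and $\theta'$ differ only at $b$. The Kullback--Leibler divergence between the two laws of the data is $\En(b)/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(t-s)^2+(t-s')^2\ge(s-s')^2/2$ for all reals, every estimator satisfies
\[
\E_\theta(\hat f(x)-f_\theta(x))^2+\E_{\theta'}(\hat f(x)-f_{\theta'}(x))^2\ge\tfrac14\nabla b(x)^2.
\]
The average over all $\theta$ of the risk at $x$ is thus at least $\nabla b(x)^2/8$. Take the maximum over $b$ and integrate in $x$.
\end{proof}

\subsection{From overlapping witnesses to a system}

Fix an integer $M\ge3$ and a set $W\subset\Z$ with at most $M$ points. Put
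\[
\ell:=\log_2(3M),\qquad K:=\lceil100\,\ell\log\ell\rceil,
\]
and note that $\log\ell\ge1$. For $S\subseteq W$, let $D(S)$ be the diameter of $S$ for $\omega$.

\begin{lemma}\label{lem.split}
Let $\nu$ be a measure on $W$ with $\nu(W)\le3$ and $\nu(\{z\})\ge1/M$ for all $z\in W$. If $S\subseteq W$ and $D(S)>0$, there are a partition $S=S^-\cup S^0\cup S^+$, with $S^-$ and $S^+$ non-empty, and a Lipschitz function $h_S$ on $\Z$ such that
\begin{enumerate}
\item[(a)] $h_S=\pm D(S)/(16K)$ on $S^\pm$;
\item[(b)] $\En(h_S)\le2/K$;
\item[(c)] $\nu(S^-)\le\nu(S)/2$;
\item[(d)] $\nu(S^0)\le\dfrac1{50\ell}\,\nu(S^-)\log_2\dfrac{\nu(S)}{\nu(S^-)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=D(S)$ and choose an admissible $g$ with $\max_Sg-\min_Sg\ge D/2$. Either the points of $S$ strictly below the midpoint of this range, or those strictly above it, have mass at most $\nu(S)/2$. After changing the sign of $g$ and adding a constant, we may assume that $\min_Sg=0$ and $\nu(S\cap\{g<D/4\})\le\nu(S)/2$. For $0\le i\le K$, set
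\[
t_i:=\frac{iD}{8K},\qquad s_i:=\nu(S\cap\{g\le t_i\}),\qquad y_i:=\log_2\frac{\nu(S)}{s_i}.
\]
Then $1/M\le s_0\le\dots\le s_K\le\nu(S)/2$, so $\ell\ge y_0\ge\dots\ge y_K\ge1$ and
\[
\sum_{i<K}\frac{\log(y_i/y_{i+1})}{\log\ell}\le1.
\]
The truncations $g_i:=(g\vee t_i)\wedge t_{i+1}$ are Lipschitz and satisfy $\sum_{i<K}|\nabla g_i|\le|\nabla g|$, so $\sum_{i<K}\En(g_i)\le1$. Adding the two sums, we find an index $i<K$ with
\[
\En(g_i)\le\frac2K,\qquad\log\frac{y_i}{y_{i+1}}\le\frac{2\log\ell}K\le\frac1{50\ell}.
\]
Let $S^-:=S\cap\{g\le t_i\}$ and $S^+:=S\cap\{g>t_{i+1}\}$, let $S^0$ be the rest of $S$, and put $h_S:=g_i-(t_i+t_{i+1})/2$. The sets $S^-$ and $S^+$ contain the minimisers and the maximisers of $g$ on $S$, respectively, and (a)--(c) hold. Finally,
\[
y_i-y_{i+1}\le y_i\log(y_i/y_{i+1})\le y_i/(50\ell)\le1.
\]
Since $2^t\le1+t$ on $[0,1]$, we get $\nu(S^0)=s_i(2^{y_i-y_{i+1}}-1)\le s_iy_i/(50\ell)$, which is (d).
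\end{proof}

\begin{proposition}\label{prop.system}
For every finite measure $\kappa$ on $W\times W$, there is a system $\B$ such that
\[
\int\omega^2\,d\kappa\le640\,\ell K^2\int(\nabla\B)^2\,d\kappa.
\]
\end{proposition}

\begin{proof}
We may assume that $\int\omega^2d\kappa=1$. Let $\alpha$ be the probability measure $\omega^2d\kappa$ on pairs, and set
\[
\nu(\{z\}):=1/M+\alpha(\{z\}\times W)+\alpha(W\times\{z\}).
\]
Then Lemma \ref{lem.split} applies to $\nu$. For every $S\subseteq W$, the pairs with an endpoint in $S$ have $\alpha$-mass at most $\nu(S)$.

\emph{Step 1: the tree.} Take $W$ as the root. Give each node $S$ with $D(S)>0$ the children $S^-$ and $S^+$, and discard $S^0$. This yields a finite binary tree whose leaves have diameter zero. Two nodes are either nested or disjoint. The nodes that contain a given point $z$ form a chain, so the sum of $\log_2(\nu(S)/\nu(S^-))$ over the internal nodes $S$ with $z\in S^-$ is at most $\log_2(\nu(W)/\nu(\{z\}))\le\ell$. Integrating in $z$ and using (c), we obtain, with sums over internal nodes,
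\begin{equation}\label{eq.entropy}
\sum_S\nu(S^-)\le\sum_S\nu(S^-)\log_2\frac{\nu(S)}{\nu(S^-)}\le3\ell.
\end{equation}
By (d), the discarded points have $\nu$-mass at most $3/50$.

Say that a pair is \emph{split at} $S$ if it has one endpoint in $S^-$ and the other in $S^+$. Let $\alpha_S$ be the $\alpha$-mass of such pairs. A pair with $\omega>0$ and no discarded endpoint has its endpoints in different leaves, so it is split at exactly one node. Therefore
\begin{equation}\label{eq.split}
\sum_S\alpha_S\ge\frac{47}{50},\qquad\alpha_S\le\nu(S^-).
\end{equation}

\emph{Step 2: disjoint supports.} The internal nodes are partitioned into the classes
\[
\mathcal S_j:=\{S:\ 2^{-j-1}<\nu(S^-)/\nu(W)\le2^{-j}\},\qquad1\le j\le\lfloor\ell\rfloor.
\]
For distinct $S,T\in\mathcal S_j$, the nodes $S^-$ and $T^-$ are disjoint. Indeed, $T^-\subsetneq S^-$ would imply $T\subseteq S^-$, and then $\nu(T^-)\le\nu(S^-)/2$ by (c), which is impossible within one class.

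Let $\mathcal T_j$ consist of $\mathcal S_j$ and of the lowest common ancestors of all pairs of its members. Then $|\mathcal T_j|\le2|\mathcal S_j|$, because each added node is a branching node of the subtree that joins $\mathcal S_j$ to the root, and this subtree has at most $|\mathcal S_j|$ leaves. For $S\in\mathcal S_j$ and $U\in\mathcal T_j$ with $U\supseteq S$, let $\sigma(U,S)=\pm1$ according to whether $S^-\subseteq U^\pm$. Define
\[
b_S:=\min_{U\in\mathcal T_j,\ U\supseteq S}\big(\sigma(U,S)\,h_U\big)_+ .
\]
This function is non-negative and Lipschitz. By (a), and since $D(U)\ge D(S)$, it equals $D(S)/(16K)$ on $S^-$. The term $U=S$ makes it vanish on $S^+$. Hence
\begin{equation}\label{eq.margin}
|\nabla b_S|\ge\frac{\omega}{16K}\quad\text{on the pairs split at }S.
\end{equation}
Let $S,T\in\mathcal S_j$ be distinct, and let $U\in\mathcal T_j$ be their lowest common ancestor. Since $S^-$ and $T^-$ are disjoint, $U$ is also their lowest common ancestor, and they lie in different children of $U$. One of $b_S,b_T$ is therefore at most $(h_U)_+$, and the other is at most $(-h_U)_+$. So $\{b_S>0\}$ and $\{b_T>0\}$ are disjoint in the whole space $\Z$.

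\emph{Step 3: energy.} Fix $z,z'\in\Z$. By disjointness, $\nabla b_S(z,z')\ne0$ for at most two $S\in\mathcal S_j$. For each of them, $|\nabla b_S(z,z')|\le\max_{U\in\mathcal T_j}|\nabla h_U(z,z')|$. Integrating and using (b),
\[
\sum_{S\in\mathcal S_j}\En(b_S)\le2\sum_{U\in\mathcal T_j}\En(h_U)\le\frac{8|\mathcal S_j|}K.
\]
Call $S$ \emph{good} if $\En(b_S)\le1$, and \emph{bad} otherwise. There are at most $8|\mathcal S_j|/K$ bad nodes in $\mathcal S_j$. The masses $\nu(S^-)$ within a class differ by a factor at most two, so \eqref{eq.split} and \eqref{eq.entropy} give
\[
\sum_{S\text{ bad}}\alpha_S\le\sum_{S\text{ bad}}\nu(S^-)\le\frac{16}K\sum_S\nu(S^-)\le\frac{48\ell}K\le\frac{24}{50}.
\]

\emph{Step 4: conclusion.} The good nodes satisfy $\sum\alpha_S\ge23/50\ge2/5$. For some $j$, the good nodes of $\mathcal S_j$ thus satisfy $\sum\alpha_S\ge2/(5\ell)$. Their functions $b_S$ form a system $\B$, and \eqref{eq.margin} yields
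\[
\int(\nabla\B)^2\,d\kappa\ge\frac1{(16K)^2}\cdot\frac2{5\ell}=\frac1{640\,\ell K^2}.\qedhere
\]
\end{proof}

\section{Proofs of the main results}

\subsection{Arbitrary source and target}

\begin{proof}[Proof of Theorem \ref{th.main}]
$(i)$ Let $x'$ be the centre of the cube containing $x$. By Lemma \ref{lem.dual} and the bound $\omega(x)\ge N^{-1/2}$,
\[
\Phi_x(w_x)\le\omega(x')+N^{-1/2}\le\omega(x)+2N^{-1/2}\le3\omega(x).
\]
The estimator $\hat f(x)$ has mean $\int w_xf\,d\mu$. Its variance is at most $5\|w_x\|_{L^2(\mu)}^2$, since $\E[Y_i^2\mid X_i]\le5$. Its mean squared error is thus at most $5\Phi_x(w_x)^2\le45\,\omega(x)^2$.

$(ii)$ The upper bound follows from $(i)$. Let $G$ be the supremum of $\int(\nabla\B)^2dQ$ over all systems. By Lemma \ref{lem.assouad}, it suffices to prove that
\begin{equation}\label{eq.goal}
\int\omega^2\,dQ\lesssim(\log N)^3(\log\log N)^2\,G.
\end{equation}
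The function equal to $N^{-1/2}$ on the first block and to $0$ on the second is admissible, so $G\ge1/N$.

For a unit cube $I$ of block $j$, let $I^*$ be the concentric open cube of side $3$. Call $I$ \emph{rich} if $\mu_j(I^*)>1$, and \emph{poor} otherwise. A point lies in at most $3^{d_j}$ of the sets $I^*$, so block $j$ has at most $3^{d_j}N$ rich cubes.

For a poor cube $I$, let $b_I:=(1-\operatorname{dist}_\infty(\cdot,I))_+$ on block $j$, and $b_I:=0$ on the other block. This function is Lipschitz, vanishes outside $I^*$, and has $\En(b_I)\le\mu_j(I^*)\le1$. Moreover, $|\nabla b_I(x)|=1$ whenever block $j$ of $x$ lies in $I$. Any finite collection of poor cubes of block $j$ whose positions are congruent modulo $3$ gives a system. So the $Q$-probability that block $j$ lies in a poor cube is at most $3^{d_j}G$. Let $\Delta$ be the set of $(u,v)$ such that both $u$ and $v$ lie in rich cubes. Since $\omega\le2$,
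\[
\int_{\Delta^c}\omega^2\,dQ\le4(3^{d_1}+3^{d_2})\,G.
\]

The union of the rich cubes has an $N^{-1/2}$-net $W$ for $\rho$ with at most $M$ points, where $M\ge3$ and $\log M\lesssim\log N$. Let $\pi\colon\Delta\to W\times W$ send each coordinate to a nearest point of $W$, and let $\kappa$ be the image of $Q|_\Delta$. Every Lipschitz $g$ satisfies $|\nabla g(x)-\nabla g(\pi x)|\le2N^{-1/2}$. Hence, for $x\in\Delta$ and every system $\B$,
\[
\omega(x)^2\le2\omega(\pi x)^2+8/N,\qquad\nabla\B(\pi x)^2\le2\nabla\B(x)^2+8/N.
\]
Proposition \ref{prop.system} now gives
\[
\int_\Delta\omega^2\,dQ\le1280\,\ell K^2\,(2G+8/N)+8/N\lesssim\ell K^2G.
\]
Since $\ell K^2\lesssim(\log N)^3(\log\log N)^2$, this proves \eqref{eq.goal}.
\end{proof}

\subsection{Regular sources}\label{app.examples}

\begin{proof}[Proof of Theorem \ref{th.regular}]
$(i)$ The density $\lambda$ of $\mu$ satisfies \eqref{eq.reg}, and so do $\lambda_1$ and $\lambda_2$. Let $x=(u,v)\in I\times J$. Then $\lambda_1(u)\asymp\mu_1(I)$ and $\lambda_2(v)\asymp\mu_2(J)$.

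\emph{Upper bound.} Let $g$ be admissible. Write $\bar g(I')$ and $\Var_{I'}g$ for its mean and variance under the uniform law on a unit cube $I'$. Since $\lambda\ge\mu(I'\times J')/A$ on $I'\times J'$,
\[
\sum_{I',J'}\mu(I'\times J')\big[(\bar g(I')-\bar g(J'))^2+\Var_{I'}g+\Var_{J'}g\big]\le A\,\En(g)\le A.
\]
Thus $(\bar g(I)-\bar g(J))^2\le A\Res_\mu(x)$ and $\Var_Ig\le A/\mu_1(I)$. Let $z\in I$ and $t:=|g(z)-\bar g(I)|\le2$. Then $|g-\bar g(I)|\ge t/2$ within distance $(t/2)^{1/\beta_1}\le1$ of $z$, so $\Var_Ig\gtrsim t^{2+d_1/\beta_1}$. The same argument applies to $J$, and we obtain
\begin{equation}\label{eq.osc}
\sup_I|g-\bar g(I)|^2\lesssim1\wedge\lambda_1(u)^{-r_1},\qquad\sup_J|g-\bar g(J)|^2\lesssim1\wedge\lambda_2(v)^{-r_2}.
\end{equation}
Together with $\omega\le2$, these bounds give the upper estimate.

\emph{Lower bound.} Let $\eta:=1\wedge\lambda_1(u)^{-1/(2\beta_1+d_1)}$. The function equal to $(\eta^{\beta_1}-\|\cdot-u\|^{\beta_1})_+$ on the first block and to $0$ on the second is Lipschitz. Its energy is $\lesssim\eta^{2\beta_1+d_1}\lambda_1(u)\le1$, so a constant multiple of it is admissible. Arguing likewise for the second block,
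\begin{equation}\label{eq.local}
\omega(x)^2\gtrsim(1\wedge\lambda_1(u)^{-r_1})+(1\wedge\lambda_2(v)^{-r_2}).
\end{equation}

Next, let $\psi$ be feasible in the definition of $\Res_\mu(x)$, and put $t:=1\wedge|\psi(I)-\psi(J)|$. After a change of sign, a shift and a truncation, $\psi$ is still feasible and satisfies $0=\psi(J)\le\psi\le\psi(I)=t$. For a unit cube $I'$ with centre $c$, let $\varphi_{I'}(z):=\prod_k(1-|z_k-c_k|)_+$. On each block, these functions have integral one and form a partition of unity. On each block, put $g:=\sum_{I'}\psi(I')\varphi_{I'}$. Then $g$ equals $\psi$ at the centres, takes values in $[0,1]$, and has partial derivatives bounded by one almost everywhere. So $g/\sqrt d$ is Lipschitz. By Jensen's inequality and \eqref{eq.reg},
\[
\En(g)\le\sum_{I',J'}(\psi(I')-\psi(J'))^2\int\varphi_{I'}\otimes\varphi_{J'}\,d\mu\le A^2.
\]
Hence the centre $x_0$ of $I\times J$ satisfies $\omega(x_0)^2\gtrsim1\wedge\Res_\mu(x)$. By \eqref{eq.osc} and \eqref{eq.local}, the value $\nabla g'$ of any admissible $g'$ changes by at most a constant times $\omega(x)$ between $x$ and $x_0$. So $\omega(x_0)\lesssim\omega(x)$, and with \eqref{eq.local} this proves $(i)$.

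$(ii)$ Let $r:=r_1\wedge r_2$. We have $\Res_{nP}=\Res_P/n$. By \eqref{eq.resbounds}, $\Res_P\ge1$ and $1/p_1(u)+1/p_2(v)\lesssim\Res_P(u,v)$. Part $(i)$ then gives $\omega_{nP}^2\lesssim(\Res_P/n)^s$ for every $s\in[0,r]$. Taking $s=\gamma\wedge r$ and applying Theorem \ref{th.main} proves the first claim, and shows that the supremum is at least $\gamma_{\rm res}\wedge r$.

Conversely, suppose that $\Risk_{n,0}(P,Q)=O(n^{-s})$. Theorem \ref{th.main} gives $\int\omega_{nP}^2dQ=O(n^{-s}\log^4n)$, while part $(i)$ gives
\[
\int\omega_{nP}^2\,dQ\gtrsim Q\{\Res_P\ge n\}+\sum_{j=1}^2n^{-r_j}\int(1\wedge p_j^{-r_j})\,dQ_j.
\]
The last two integrals are positive, so $s\le r$. The resulting tail bound shows that $\Res_P$ has finite moments under $Q$ of all orders below $s$, so $s\le\gamma_{\rm res}$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex.indep}]
Let $e_j$ and $\tau_j^2$ be the mean and variance of $\psi$ on block $j$ under $P_j$. The energy of $\psi$ is $(e_1-e_2)^2+\tau_1^2+\tau_2^2$, and
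\[
|\psi(I)-\psi(J)|\le|e_1-e_2|+\tau_1P_1(I)^{-1/2}+\tau_2P_2(J)^{-1/2}.
\]
This gives the upper bound on $\Res_P$, and \eqref{eq.resbounds} gives the lower bound.
\end{proof}

\begin{proof}[Verification of Example \ref{ex.diag}]
The source is regular. The factor $e^{\gamma|u-v|}$ makes $\int q/p^\gamma$ infinite. Both source marginals are $\asymp(1+|t|)^{-a-1}$, which gives the marginal exponents.

Index the unit intervals by their left endpoints. The conductance between $I_i$ and $J_k$ is $\asymp(1+|i|)^{-a-1}e^{-|i-k|}$. With $T:=1+|u|+|v|$, the intervals containing $u$ and $v$ are joined by a path of $O(T)$ edges with $|i-k|\le1$, each of conductance $\gtrsim T^{-a-1}$. The Cauchy--Schwarz inequality along this path gives $\Res_P(u,v)\lesssim T^{a+2}$. Hence $\gamma_{\rm res}\ge b/(a+2)$.

Conversely, let $T\ge4$ be an integer and put $\psi(I_i)=\psi(J_i):=(2i/T-1)_+\wedge1$. The terms with $i\ge T/4$ contribute $\lesssim T^{-2}\sum_{i\ge T/4}i^{-a-1}\lesssim T^{-a-2}$ to the energy. The terms with $i<T/4$ vanish unless $k>T/2$, and they contribute $\lesssim e^{-T/4}$. Thus $\Res_P\gtrsim T^{a+2}$ on $I_T\times J_0$. This set has target mass $\asymp T^{-b-1}$, and summing over $T$ shows that $\gamma_{\rm res}\le b/(a+2)$.
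\end{proof}

\subsection{Limits of the formula}

We use one observation twice. If $P$ is uniform on $k$ points and $x$ is one of them, then $(k/n)\sum_iY_i\mathbf 1\{X_i=x\}$ estimates $f(x)$ with mean squared error $O(k/n)$.

\begin{proof}[Proof of Theorem \ref{th.limits} $(i)$]
The construction adapts the expander obstruction to metric embeddings of \cite{LLR}. For every large even $M$, there is a $3$-regular graph on $M$ vertices such that, for an absolute constant $C_0$ and all real functions $\varphi$ on the vertices,
\begin{equation}\label{eq.gap}
\frac1{M^2}\sum_{y,y'}(\varphi(y)-\varphi(y'))^2\le\frac{C_0}M\sum_{\{y,y'\}\text{ edge}}(\varphi(y)-\varphi(y'))^2.
\end{equation}
This is the spectral gap of random regular graphs; see \cite{HLW}. Take $M\asymp\sqrt n$ and $\delta:=1/\log M$. For each vertex $y$, choose a point $v_y$ in the second block. For each edge $e=\{y,y'\}$, choose points $u_{e,y},u_{e,y'}$ in the first block at $\rho$-distance $\delta$. Place them so that all other distances between chosen points equal $2$. Let $P$ be uniform on the $3M$ points $(u_{e,y},v_y)$. Let $Q$ be uniform on the $3M^2$ points $(u_{e,y},v_{y'})$, where $y\in e$ and $y'$ is any vertex.

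Fix $y'$ and write $\operatorname{dist}$ for the graph distance. Put $g(v_y)=g(u_{e,y}):=1\wedge\delta\operatorname{dist}(y,y')$. This function is Lipschitz on the chosen points, so it has a Lipschitz extension to $\Z$, and its energy is zero. Hence $\omega(u_{e,y},v_{y'})\ge1\wedge\delta\operatorname{dist}(y,y')$. A graph ball of radius $k$ has at most $3\cdot2^k$ vertices, so at least half of the pairs have $\operatorname{dist}(y,y')\gtrsim\log M$. Therefore $\int\omega^2dQ\ge c$.

Now let $f=\nabla g\in\F$ be arbitrary, and write $\varphi(y):=g(v_y)$ and $\xi_{e,y}:=f(u_{e,y},v_y)$. Each $\xi_{e,y}$ has an estimator $\hat\xi_{e,y}$ with mean squared error $O(M/n)$. For an edge $e=\{y,y'\}$, the increment $\varphi(y)-\varphi(y')$ is within $\delta$ of $\xi_{e,y'}-\xi_{e,y}$. Choose $\hat\varphi$ so that its edge increments are the least squares fit to the numbers $\hat\xi_{e,y'}-\hat\xi_{e,y}$. Orthogonal projection is a contraction, so the squared edge increments of $\hat\varphi-\varphi$ have expected average $O(\delta^2+M/n)$. Since
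\[
f(u_{e,y},v_{y'})=\xi_{e,y}+\varphi(y)-\varphi(y'),
\]
inequality \eqref{eq.gap} shows that the plug-in estimator has target risk $O(\delta^2+M/n)=O((\log n)^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.limits} $(ii)$]
For a three-component function $f$, let $\varphi:=f_1-f_1(0)$. For all $i,j,k$,
\begin{equation}\label{eq.gate}
\varphi(i)-\varphi(j)-\varphi(k)=f(i,j,k)-f(j,j,0)-f(k,0,k)+f(0,0,0).
\end{equation}
Call this number the \emph{residual} of the triple $(i,j,k)$. We use triples to encode the fast Walsh--Hadamard transform.

Let $M=2^s$, and label the elements of $\{0,\dots,s\}\times\{0,1\}^s$ by distinct positive integers. For $1\le l\le s$, consider each pair $t,t'\in\{0,1\}^s$ that differ only in coordinate $l$, with $t_l=0$. Write $i,i',j,j'$ for the labels of $(l-1,t)$, $(l-1,t')$, $(l,t)$, $(l,t')$, and select the triples $(i,j,j')$ and $(j,i',j')$. If their residuals are $\zeta$ and $\zeta'$, then
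\[
\begin{pmatrix}\varphi(j)\\\varphi(j')\end{pmatrix}
=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}
\begin{pmatrix}\varphi(i)-\zeta\\\varphi(i')+\zeta'\end{pmatrix}.
\]
So the vectors $\varphi_l\in\R^M$ of values on layer $l$ satisfy $\varphi_l=H_l(\varphi_{l-1}+\zeta_l)$, where $\zeta_l$ is a vector of signed residuals. The matrix $H_l$ has Euclidean operator norm $2^{-1/2}$ and does not increase the maximum norm. All entries of $H:=H_s\cdots H_1$ are $\pm1/M$, and
\begin{equation}\label{eq.fft}
\varphi_s=H\varphi_0+\sum_{l=1}^sH_s\cdots H_l\,\zeta_l.
\end{equation}
Let $P$ be uniform on the points, at most $3Ms+1$ in number, that occur on the right of \eqref{eq.gate} for the selected triples. Let $Q$ be uniform on the $M$ points $(j,0,0)$ with $j$ in layer $s$.

Fix such a $j$. Take $\varphi_0\in\{\pm1/2\}^M$ with the signs of row $j$ of $H$, and set $\varphi_l:=H_l\varphi_{l-1}$. Put $\varphi=0$ at all other integers and interpolate linearly. Then $|\varphi|\le1/2$ and the slopes of $\varphi$ are at most one in absolute value, so $\varphi$ satisfies the H\"older constraint for every exponent in $(0,1]$. The function $f:=\varphi(u_1)-\varphi(u_2)-\varphi(u_3)$ vanishes on the support of $P$, and $f(j,0,0)=1/2$. Thus $\omega_{nP}\ge1/2$ on the support of $Q$.

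Now let $f$ be arbitrary. By \eqref{eq.gate}, every residual can be estimated with mean squared error $O(Ms/n)$, and so can $f(0,0,0)$. Estimate $\varphi_s$ by inserting these estimates into the sum in \eqref{eq.fft} and omitting $H\varphi_0$. The omitted term satisfies $\|H\varphi_0\|^2\le2^{-s}\cdot4M=4$. Since $\sum_l\|H_s\cdots H_l\|\le\sum_{k\ge1}2^{-k/2}$, the error in the sum has expected squared norm $O(M^2s/n)$. As $f(j,0,0)=\varphi(j)+f(0,0,0)$, the target risk is $O(1/M+Ms/n)$. Choose $M\asymp\sqrt{n/\log n}$.
\end{proof}

\end{document}
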